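# Primal-dual interior-point algorithms below the square-root bound for almost all constraint matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** The predictor-corrector algorithm of Mizuno, Todd and Ye takes a centered pair of a linear program with $n$ variables to precision $t$ in $O(n^{1/2}t)$ iterations. From the same start, we attain precision $t$ in $O(n^{7/15}\delta^{-1/5}t\log^6 n)$ iterations whenever the constraint matrix satisfies a singular value condition with parameter $\delta$. Any matrix of norm at most one satisfies the condition, with exponentially high probability, after Gaussian noise of standard deviation $\delta/\sqrt n$ is added to its entries. The bound then holds simultaneously for all right-hand sides, costs and centered starting pairs. It is a polynomial improvement when $n^{-1/6+\epsilon}\le\delta\le1$. For every matrix, one part of the method needs only $O(\sqrt{1+\kappa}\,t\log^6n)$ iterations, where $\kappa$ is the least rank of the nonbasic part of a simplex tableau.

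**Key words:** Linear programming, interior point algorithms, Lewis weights, smoothed analysis.

## 1 Introduction

Let $A\in R^{m\times n}$ have rank $m<n$, and consider

$$\text{(P)}\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad\quad \text{(D)}\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$

Write $\mathcal F^0$ for the set of strictly feasible pairs $(x,s)$. Operations on vectors are componentwise, and a scalar in a vector formula stands for a constant vector. We call $(x,s)\in\mathcal F^0$ *$\nu$-centered* if $\|xs-\nu\|\le\nu/4$. To *attain precision* $t\ge1$ is to pass from a given centered pair with $x^Ts\le2^t$ to a pair in $\mathcal F^0$ with $x^Ts\le2^{-t}$.

Theorem 1 of Mizuno, Todd and Ye [10] says that $O(n^{1/2}t)$ iterations suffice. Those authors also argued that fewer should be needed when the null space of $A$ is random. Their argument draws a new random subspace at every iteration, and they point out that it is not rigorous.

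The best general bound since then is that of Lee and Sidford [7]. Up to logarithms, it replaces $n$ by $\min\{m,n-m\}$, so it gains nothing when both $m$ and $n-m$ are of order $n$. Smaller exponents are known for special structures, such as unit-capacity flows [9] and M-matrices [17]. Other bounds depend on a condition number [16] or on the shape of the central path [1]. The average-case analyses [2, 18] and the smoothed analysis of Dunagan, Spielman and Teng [4] bound the precision required, but keep a factor of at least $n^{1/2}$.

We prove two bounds. The first holds for every matrix. For a basis $B$ with complement $N$, put $M=A_B^{-1}A_N$, and let $\kappa$ be the least rank of such a matrix $M$. Then

$$O(\sqrt{1+\kappa}\;t\log^6n)$$

iterations suffice (Theorem 1). We always have $\kappa\le\min\{m,n-m\}$, and $\kappa$ can be far smaller. An example is $\max\{c^Tx: Mx\le b,\ x\ge0\}$ with a square matrix $M$ of low rank.

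The second bound is our main result. Let $\|\bar A\|\le1$ and $0<\delta\le1$, and let $A=\bar A+\delta n^{-1/2}\Xi$, where $\Xi$ has independent standard normal entries. With probability at least $1-2\exp(-n/2)$, the matrix $A$ is such that

$$O(n^{7/15}\delta^{-1/5}\,t\log^6n)$$

iterations suffice for **all** $b$, $c$, $t$ and centered starting pairs (Theorems 2 and 3). The algorithm is deterministic and is given $\delta$. The data $b$ and $c$ are not perturbed. They may be chosen after the noise is seen, and they may make the problem degenerate. We know of no earlier bound of this uniform kind with exponent below $1/2$ for $m=n/2$, even when $\bar A=0$.

An *iteration* here consists of a bounded number of products and inversions of matrices of order $O(n)$, sorts, and componentwise operations, in exact arithmetic. Like an iteration of [10], it takes $O(n^3)$ operations and polylogarithmic parallel depth. The iterations of [7] are cheaper, and we make no claim about sequential time. For that measure see Jiang, Kyng and Zöcklein [6], whose few outer iterations each run a long sequential coordinate method.

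Our method sorts the ratios $x_i/s_i$. If they fall steeply near position $m$, then few variables are undecided between basic and nonbasic. In this case we follow a weighted path whose speed depends only on the number of undecided variables. Otherwise the undecided variables damp the centering equation in all but a few directions, and we take a long step.

Several ingredients are borrowed. Lewis weights and mixed norms come from [7], and their primal-dual use from [3]. The fixed-point form of the centering equation is a reflection splitting [8], and also appears in [6]. Treating a few slow directions separately is the idea of Shroff and Keller [13], and cutting planes were applied to fixed points in [5]. What we add is a self-dual choice of weights, the bound on their total in terms of the tableau, and the dichotomy above.

Section 2 collects preliminaries. Section 3 treats the weighted path and Section 4 the long step. Section 5 combines them, and Section 6 deals with random perturbations.

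## 2 Preliminaries

The letter $C$ denotes absolute constants, and $f\asymp g$ means that $f/g$ lies between two positive absolute constants. We may assume that $n$ is large, since [10] covers bounded $n$. Unmarked norms are Euclidean or spectral. Put $U=\ker A$. For weights $w\ge0$, let

$$\|z\|_w^2=\sum_iw_iz_i^2,\qquad [z]_w=\|z\|_\infty+\|z\|_w .$$

The corrector step of [10, Lemmas 1–3], aimed at $xs=\nu$, at least squares $\|xs/\nu-1\|$ when this quantity is at most $1/2$. Hence $O(\log\log n)$ such steps reduce it from $1/4$ to $n^{-3}$.

For $\chi\in R^n$, let $P$ be the orthogonal projection onto the row space of $A\,\mathrm{diag}(\exp(\chi/2))$. Its diagonal $\sigma(\chi)$ is the vector of *leverage scores* of that matrix. Dots denote derivatives along a line. If $\sigma_i$ is $0$ or $1$, then it is constant, and we read $0/0$ as $0$.

**Lemma 1** *Let $\tau=\sigma(1-\sigma)$, $E^2=\dot\chi^T\dot\sigma$ and $G_i=\sum_lP_{il}^2(\dot\chi_i-\dot\chi_l)^2$. Then*

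a) *$\dot\sigma_i=\sigma_i\dot\chi_i-\sum_lP_{il}^2\dot\chi_l$, and both $\sum_i\dot\sigma_i^2/\sigma_i$ and $\sum_i\dot\sigma_i^2/(1-\sigma_i)$ are at most $E^2$;*

b) *$\dot\sigma_i^2\le\tau_iG_i$, $\ |\ddot\sigma_i|\le G_i\le4\tau_i\|\dot\chi\|_\infty^2$, and $\sum_iG_i\le4\|\dot\chi\|_\tau^2$.*

**Proof.** Adding a constant to $\chi$ does not change $\sigma$, so in studying entry $i$ we may take $\dot\chi_i=0$. Let $D=\mathrm{diag}(\dot\chi)$, and write $P=VV^T$ with $V^TV=I$. Then

$$\sigma_i(\chi+\theta\dot\chi)=e_i^TV(V^T\exp(\theta D)V)^{-1}V^Te_i .$$

Expansion gives $\dot\sigma_i=-e_i^TPDPe_i$ and $\ddot\sigma_i=y^T(2P-I)y$, where $y=DPe_i$ and $\|y\|^2=G_i$. Together with $\sum_{l\ne i}P_{il}^2=\tau_i$ and Cauchy–Schwarz, this proves (b) and the formula in (a).

Thus $\dot\sigma=L\dot\chi$, where, with $\circ$ the entrywise product,

$$L=\mathrm{diag}(\sigma)-P\circ P=\mathrm{diag}(1-\sigma)-(I-P)\circ(I-P).$$

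The matrix $L$ is a graph Laplacian. Hence $0\preceq L\preceq\mathrm{diag}(\sigma)$ and $L\preceq\mathrm{diag}(1-\sigma)$, which give the two inequalities in (a). □

The *effective rank* of a matrix $Z$ with singular values $\lambda_i$ is

$$\mathrm{er}(Z)=\sum_i\min\{1,\lambda_i^2\}=\min_{Z_0}\big(\mathrm{rank}\,Z_0+\|Z-Z_0\|_F^2\big).$$

Deleting a row or column lowers it by an amount between $0$ and $1$. Multiplying rows and columns by factors in $[0,K]$, where $K\ge1$, multiplies it by at most $K^4$.

## 3 A weighted predictor-corrector algorithm

A *state* is $\zeta=(x,s,\chi^1,\chi^2)$, with $(x,s)\in\mathcal F^0$ and $\chi^1,\chi^2\in R^n$. For $a=1,2$, put $\sigma^a=\sigma(\chi^a)$ and $\tau^a=\sigma^a(1-\sigma^a)$. Let

$$\pi=(\sigma^1+\sigma^2)/2,\qquad \tau=\pi(1-\pi),\qquad k=\sum_i\tau_i .$$

The number $k$ measures how many variables are undecided. By concavity, $\tau^a\le2\tau$.

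There are three parameters: $\mu>0$, $\nu>0$ and $\beta$. Put $\omega=\nu/\mu$ and $\alpha=1/\log n$. We always require

$$\omega\ge1/n,\qquad 0\le\beta\le1-\alpha,\qquad\text{and either }\beta=1-\alpha\text{ or }\omega\ge1 .$$

Define

$$w=\tau+\omega,\qquad g_i=\int_{1/2}^{\pi_i}\frac{dz}{z(1-z)+\omega},\qquad \xi=\log(x/s)-g .$$

We follow the solution of $F=(F_0,F_1,F_2)=0$, where

$$\begin{aligned}F_0&=\log(xs)-\log(\nu+\mu\tau),\\ F_1&=\chi^1-\beta\log(\sigma^1+1/n)-\xi,\\ F_2&=\chi^2+\beta\log(1-\sigma^2+1/n)-\xi .\end{aligned}$$

Here $\sigma^1$ plays the role of Lewis weights for the dual constraints, and $1-\sigma^2$ does so for the primal constraints. The system is self-dual. Exchanging $x$ with $s$, $U$ with $U^\perp$, and $\chi^1$ with $-\chi^2$ exchanges $\sigma^1$ with $1-\sigma^2$ and $F_1$ with $-F_2$.

A direction has $\dot x\in U$ and $\dot s\in U^\perp$, and we write $u=\dot x/x$ and $v=\dot s/s$. We measure residuals and directions by

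$$\|R\|_\zeta=[R_0]_w+[R_1]_{\tau^1}+[R_2]_{\tau^2},\qquad \|\dot\zeta\|_\zeta=[u]_w+[v]_w+[\dot\chi^1]_{\tau^1}+[\dot\chi^2]_{\tau^2}.$$

Let $\epsilon>0$ solve $\epsilon(1+\epsilon)=\omega$, so that $\epsilon\ge1/(2n)$. Put $p=\pi+\epsilon$, $q=1-\pi+\epsilon$ and $h=\exp(\xi/2)$. Then $w=pq$ and $g=\log(p/q)/(1+2\epsilon)$. Therefore $|g-\log(p/q)|\le2\epsilon\log(1+1/\epsilon)\le2$. If $\|F_0\|_\infty\le1$, it follows that

$$x\asymp\sqrt\mu\,hp,\qquad s\asymp\sqrt\mu\,q/h. \tag{1}$$

**Lemma 2** *If $\|F\|_\zeta\le\alpha/8$, then every direction satisfies $\|\dot\zeta\|_\zeta\le C\alpha^{-2}\|\dot F\|_\zeta$.*

**Proof.** Let $R=\dot F$, $\rho=\|R\|_\zeta$ and $y=\dot\pi/w$. Let $E_a$ be the quantity of Lemma 1 for $\chi^a$, and put $E^2=E_1^2+E_2^2$. Differentiation gives

$$u+v=R_0+(1-2\pi)y,\qquad u-v=\dot\xi+y,\qquad \dot\chi^1=\dot\xi+R_1+\frac{\beta\dot\sigma^1}{\sigma^1+1/n}. \tag{2}$$

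*Weighted norms.* By Lemma 1(a) and the joint convexity of $z^2/z'$,

$$\|y\|_w^2\le\sum_i\dot\pi_i^2/\tau_i\le E^2 .$$

The inner product of the last equation in (2) with $\dot\sigma^1$ gives $\dot\xi^T\dot\sigma^1\ge\alpha E_1^2-\sqrt2E_1\rho$. Adding the dual inequality yields $2\dot\xi^T\dot\pi\ge\alpha E^2-2E\rho$.

Since $\dot x^T\dot s=0$, the vectors $u-v$ and $u+v$ have equal norms for the weights $xs/\mu=w\exp(F_0)$. Hence

$$\|\dot\xi\|_w^2+\alpha E^2-2E\rho+\|y\|_w^2\le\|u-v\|_w^2\le(1+\alpha/2)(\rho+\|y\|_w)^2 .$$

Thus $\alpha E^2/2\le C\rho E+C\rho^2$. Consequently $E$, $\|u\|_w$, $\|v\|_w$ and $\|\dot\xi\|_w$ are at most $C\rho/\alpha$. By (2) and Lemma 1(a), so is $\|\dot\chi^a\|_{\tau^a}$.

*Maximum norms.* We claim that

$$(1-\pi_i)|v_i|\le C\|v\|_w,\qquad \pi_i|u_i|\le C\|u\|_w. \tag{3}$$

This is clear if $\omega\ge1$. Otherwise $\beta=1-\alpha$, and so $\exp(\chi^1)\asymp h^2(\sigma^1+1/n)$. The vector $z=\exp(\chi^1/2)\dot s$ lies in the range of the projection for $\chi^1$, whence $z_i^2\le\sigma_i^1\|z\|^2$. By (1), $z^2\asymp\mu(\sigma^1+1/n)q^2v^2$. Also $(\sigma^1+1/n)q\le(2\pi+1/n)(1+\epsilon)\le5p$. Therefore

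$$q_i^2v_i^2\le C\sum_lp_lq_lv_l^2=C\|v\|_w^2 .$$

This proves the first half of (3), and the second half is its dual.

The first two equations in (2) imply

$$\dot\xi=2\pi u-2(1-\pi)v-4\tau y+(1-2\pi)R_0 .$$

As $|\tau_iy_i|\le|\dot\pi_i|\le E$, we obtain $\|\dot\xi\|_\infty\le C\rho/\alpha$ from (3).

Now drop the superscript 1. From $P_{il}^2\le\sigma_i\sigma_l$ and Cauchy–Schwarz we get $\sum_lP_{il}^2|\dot\sigma_l|/\sigma_l\le\sigma_iE$. So the last equation in (2) gives

$$\Big|\sum_lP_{il}^2\dot\chi_l\Big|\le\sigma_i\big(\|\dot\xi+R_1\|_\infty+E\big).$$

Substituting the formula for $\dot\sigma_i$ into that same equation, we find

$$(1-\beta)|\dot\chi_i|\le2\|\dot\xi+R_1\|_\infty+E .$$

Hence $\|\dot\chi^1\|_\infty\le C\rho/\alpha^2$, and dually for $\dot\chi^2$. Finally, Lemma 1(b) gives $\|y\|_\infty\le2\max_a\|\dot\chi^a\|_\infty$, and then (2) bounds $\|u\|_\infty$ and $\|v\|_\infty$. □

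The directions form a space of dimension $3n$. So under the hypothesis of Lemma 2, the Newton equation $\dot F=-F$ has a unique solution.

**Lemma 3** *Let $\rho_0=c_1\alpha^4$, with $c_1$ a small absolute constant. If $\|F\|_\zeta\le2\rho_0$, then a full Newton step gives a state with residual norm at most $\rho_0$.*

**Proof.** By Lemma 2, the step has norm $\Delta\le C\alpha^{-2}\rho_0\le1/2$. So $x$ and $s$ stay positive. By Lemma 1(b), $\sigma^a$ and $1-\sigma^a$ change by bounded factors along the step, and hence so do all the norms.

Let $G^a$ be the vector of Lemma 1 for $\chi^a$. That lemma bounds the absolute second derivatives along the step as follows:

- those of $\log x$ and $\log s$ by $Cu^2$ and $Cv^2$;
- those of $\log w$ and $g$ by $C(G^1+G^2)/w$;
- those of $\log(\sigma^1+1/n)$ and $\log(1-\sigma^2+1/n)$ by $CG^1/\tau^1$ and $CG^2/\tau^2$.

We have $G^a\le C\tau^a\Delta^2$ and $\sum_iG^a_i\le C\Delta^2$. Hence the terms in the first two groups have $[\cdot]_w$-norm at most $C\Delta^2$, and $[G^a/\tau^a]_{\tau^a}\le C\Delta^2$. Since $\tau^a\le2w$, Taylor's formula bounds the new residual by $C\alpha^{-4}\rho_0^2\le\rho_0$. □

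**Algorithm 1** *Given a $\bar\nu$-centered pair $(\bar x,\bar s)$ and an integer $j\in[1,n]$, put $\Lambda=n/j$. Recenter until $\|xs/\bar\nu-1\|\le n^{-3}$. Set $\chi^1=\chi^2=\log(x/s)$ and $(\mu,\nu,\beta)=(\bar\nu/n^3,\bar\nu,0)$. Move the parameters along four legs:*

1. *raise $\beta$ to $1-\alpha$;*
2. *raise $\mu$ to $\Lambda\nu$;*
3. *halve $\mu$ and $\nu$, keeping their ratio fixed;*
4. *lower $\mu$ to $\nu/n^3$.*

*On each leg, repeat the following two steps.*

*(predictor step) Change $\beta$ or $\log\mu$ by $\theta=c_2\alpha^5/\sqrt{j+k}$, or by less if the leg ends.*

*(corrector step) Take one Newton step for $F=0$.*

**Lemma 4** *If $c_2$ is a small absolute constant, every corrected state has $\|F\|_\zeta\le\rho_0$. Algorithm 1 returns a $(\bar\nu/2)$-centered pair after $O(\sqrt{j+k_{\max}}\log^6n)$ iterations, where $k_{\max}$ is the largest value of $k$ that it meets.*

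**Proof.** Initially $\omega=n^3$, $\|F_0\|\le Cn^{-5/2}$ and $|F_1|=|F_2|=|g|\le n^{-3}$. So $\|F\|_\zeta\le C/n\le\rho_0$.

Consider a predictor step.

- On leg 1, the entries of $F_1$ and $F_2$ change by at most $\theta\log n$, and $\sum_i\tau_i^a\le2k$.
- On legs 2 and 4, $F_0$ changes by at most $C\theta\tau/w$, and $\sum_i\tau_i^2/w_i\le k$. The entries of $g$ change by at most $2\theta$, because $\int_0^{1/2}\omega(z/2+\omega)^{-2}dz\le2$.
- On leg 3, only $F_0$ changes, by $\theta$ in each entry, and $\sum_iw_i=k+j$.

In all cases $w$ changes by a factor of at most $\exp\theta$. So the residual norm becomes at most $\rho_0\exp\theta+C\theta\sqrt{j+k}\log n\le2\rho_0$, and Lemma 3 applies.

The legs have total length $O(\log n)$, which gives the iteration count. At the end $\omega=n^3$, so $\|F_0\|\le n^{-3/2}$ and $\|xs/\nu-1\|\le Cn^{-3/2}$. □

For a basis $B$, put $\phi=1-\pi$ on $B$ and $\phi=\pi$ on $N$. Write $\phi(J)=\sum_{i\in J}\phi_i$. Since $\sum_i\pi_i=m$, we have $\phi(B)=\phi(N)$, and therefore

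$$k\le2\phi(N). \tag{4}$$

**Theorem 1** *For every $A$, repeating Algorithm 1 with $j=1$ attains precision $t$ in $O(\sqrt{1+\kappa}\,t\log^6n)$ iterations.*

**Proof.** The sum $\sum_{i\in N}\sigma_i(\chi)$ is the trace of $P_{NN}$. This matrix has eigenvalues in $[0,1]$ and rank equal to $\mathrm{rank}\,M$. So (4) gives $k\le2\kappa$. Now apply Lemma 4 to $O(t)$ halvings. □

For the main result we need a version of this estimate in which effective rank replaces rank.

**Lemma 5** *Let $Z$ have rows indexed by $B$ and columns by $N$. Let $\sigma$ be the leverage scores of $[I,Z]\,\mathrm{diag}(\lambda)^{1/2}$, where $\lambda>0$ and $\sigma/2\le\lambda\le4$. Put $\varphi=1-\sigma$ on $B$ and $\varphi=\sigma$ on $N$, and let $f=\varphi(B)=\varphi(N)$. If $Z'$ is obtained by deleting the rows and columns in an index set $J$, then*

$$f\le2\varphi(J)+C\,\mathrm{er}(Z').$$

**Proof.** Let $B'=B\setminus J$ and $N'=N\setminus J$. Let $A'$ consist of the rows $B'$ of $[I,Z]\,\mathrm{diag}(\lambda)^{1/2}$. Its leverage scores $\sigma'$ satisfy $\sigma'\le\sigma$, vanish on $B\cap J$, and sum to $|B'|$. Hence

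$$f\le\varphi(B\cap J)+\sum_{B'}(1-\sigma_i')\le\varphi(J)+\sum_{N'}\sigma_i' .$$

Put $Y=(A'A'^T)^{-1}$ and $H=\mathrm{diag}(\lambda_{N'})^{1/2}$. The last sum is the trace of $HZ'^TYZ'H$, and this matrix lies between $0$ and $I$.

Split $Z'=Z_0+Z_1$, with the singular values above $1/8$ in $Z_0$. Taking the trace separately on the kernel of $Z_0H$ and on its orthogonal complement, we obtain

$$f\le\varphi(J)+\mathrm{rank}\,Z_0+4\,\mathrm{tr}(Z_1^TYZ_1).$$

Divide $B'$ into $B_+$, where $\sigma_i\ge1/2$, and the remainder $B_-$. Then $|B_-|\le2f$. Since $Y\preceq\mathrm{diag}(\lambda_{B'})^{-1}$, the diagonal block $Y_+$ has norm at most $4$. Since $Y_{ii}=\sigma_i'/\lambda_i\le2$, the block $Y_-$ has trace at most $4f$. Using $Y\preceq2(Y_+\oplus Y_-)$, we get

$$4\,\mathrm{tr}(Z_1^TYZ_1)\le32\|Z_1\|_F^2+32f\|Z_1\|^2\le32\|Z_1\|_F^2+f/2 .$$

Both $\mathrm{rank}\,Z_0$ and $\|Z_1\|_F^2$ are at most $64\,\mathrm{er}(Z')$, and the result follows. □

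**Lemma 6** *For any basis $B$, let $\bar Z$ have entries $\bar\nu M_{il}/(\bar x_i\bar s_l)$, for $i\in B$ and $l\in N$. Then in Algorithm 1,*

$$k_{\max}\le C\big(j+\mathrm{er}(\Lambda^2\bar Z)\big).$$

**Proof.** Fix the initial state or a corrected state, and let $Z_{il}=M_{il}h_l/h_i$. The vector $\sigma^1$ consists of the leverage scores of $[I,Z]\,\mathrm{diag}(\lambda)^{1/2}$, where $\lambda=\exp(F_1)(\sigma^1+1/n)^\beta$. This $\lambda$ satisfies the hypothesis of Lemma 5. Dually, that lemma applies to $1-\sigma^2$ and $-Z^T$. Averaging the two conclusions and using (4), we have for every $J$

$$k\le4\phi(J)+C\,\mathrm{er}(Z'). \tag{5}$$

Since $p\ge\pi(1+\epsilon)\ge\pi\sqrt\omega$, equation (1) gives $x\ge\sqrt\nu\,h\pi/C$. Likewise $s\ge\sqrt\nu\,(1-\pi)/(Ch)$. Feasibility of both pairs, together with $\mu\le\Lambda\bar\nu$, gives

$$x^T\bar s+\bar x^Ts=x^Ts+\bar x^T\bar s\le C(\mu k+n\bar\nu)\le C\Lambda\bar\nu(k+j).$$

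Put $\vartheta_i=\bar x_i/(h_i\sqrt{\bar\nu})$ on $B$ and $\vartheta_i=h_i\bar s_i/\sqrt{\bar\nu}$ on $N$. As $\nu\ge\bar\nu/2$, we conclude that $\sum_i\phi_i\vartheta_i\le C\Lambda(k+j)$.

Let $J=\{i:\vartheta_i>K\Lambda\}$, where the absolute constant $K\ge1$ is so large that $4\phi(J)\le(k+j)/2$. Because $Z_{il}=\vartheta_i\bar Z_{il}\vartheta_l$, we have $\mathrm{er}(Z')\le K^4\mathrm{er}(\Lambda^2\bar Z)$. Substitution in (5) completes the proof. □

## 4 Long steps

We begin with a lemma on contractions. For a map $T$ and $0<\gamma<1$, call a unit vector *$\gamma$-slow* if it equals $(z-z')/\|z-z'\|$ for two points satisfying

$$(Tz-Tz')^T(z-z')\ge(1-\gamma)\|z-z'\|^2 .$$

We use Vaidya's cutting plane method [15] in the following form. The method queries points $y\in R^r$, and receives for each a halfspace $\{y':a^Ty'\le a^Ty\}$ with $a\neq0$. After $O(r\log(rR/\varepsilon))$ iterations, the intersection of these halfspaces with the ball of radius $R$ about the origin contains no ball of radius $\varepsilon$. Each iteration makes at most one query and takes a bounded number of Newton steps, with matrices of order $O(r)$.

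**Lemma 7** *Let $r\le n$ and $0<\varepsilon\le1/n$. Suppose that $T:R^n\to R^n$ is $(1-\varepsilon)$-Lipschitz, that its fixed point satisfies $\|z^*\|\le1/\varepsilon$, and that there are no $r$ orthonormal $\gamma$-slow vectors. Then a point within $\varepsilon$ of $z^*$ can be found in $O(r\gamma^{-1}\log^2(1/\varepsilon))$ iterations, each evaluating $T$ at most once.*

**Proof.** Let $\Phi=I-T$. We keep a list $v_1,\dots,v_\ell$ of orthonormal slow vectors, initially empty, so that always $\ell<r$. Let $Q$ be the projection onto their orthogonal complement. Run Vaidya's method in $R^r$ with $R=2/\varepsilon$.

If a query has $\|y\|>R$, answer with $a=y$. Otherwise start at $z=\sum_{i\le\ell}y_iv_i$ and iterate

$$z\leftarrow z-\tfrac12Q\Phi(z)\qquad\text{until}\qquad\|Q\Phi(z)\|\le\varepsilon^3/4 .$$

If the direction of some step is slow, append it to the list and start this query again. That direction is orthogonal to the earlier vectors, so there are fewer than $r$ restarts in total.

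A step $d$ from $z$ is followed by the step $\frac12(d+Q(T(z+d)-Tz))$. If $d$ is not slow, the latter has squared norm at most $(1-\gamma/2)\|d\|^2$. The first step has norm $O(1/\varepsilon)$. So each run ends within $O(\gamma^{-1}\log(1/\varepsilon))$ steps.

At the end of a completed run, put $\Delta=\|z-z^*\|$. We have $\Phi(z)^T(z-z^*)\ge\varepsilon\Delta^2$ and $\|\Phi(z)\|\le2\Delta$. If $\|\Phi(z)\|\le\varepsilon^2$, then $\Delta\le\varepsilon$, and we stop. Otherwise $\Delta\ge\varepsilon^2/2$, and we answer with $a_i=v_i^T\Phi(z)$ for $i\le\ell$ and $a_i=0$ for $i>\ell$.

Suppose that we never stop during the run of Vaidya's method. Define $y^*_i=v_i^Tz^*$ for the vectors in the final list, and $y_i^*=0$ for the other coordinates. Each answer of the second kind satisfies

$$a^T(y-y^*)\ge\varepsilon\Delta^2-\varepsilon^3\Delta/4\ge\varepsilon\Delta^2/2\ge\varepsilon^3\|a\|/8 .$$

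Also $\|y^*\|\le1/\varepsilon$. So every halfspace contains the ball of radius $\varepsilon^3/8$ about $y^*$. This is impossible after $O(r\log(1/\varepsilon))$ iterations of Vaidya's method. □

The following condition will limit the number of slow vectors.

**Definition** *For $0<\delta\le1$, the matrix $A$ is $\delta$-regular if, for every integer $d\ge\sqrt n$, each submatrix formed by $m-d$ or $m+d$ of its columns has at most $6n/d$ singular values that are at most $\delta d\|A\|/n$.*

A $p\times q$ matrix is counted as having $\min\{p,q\}$ singular values. For $\delta\ge n^{-1/6}$, set

$$j=\lceil n^{14/15}\delta^{-2/5}\rceil,\qquad\Lambda=n/j,\qquad\Gamma^2=\Lambda^3/\delta,\qquad\eta=\frac1{40\Lambda}. \tag{6}$$

Then $\sqrt n\le j\le n$, $\ 1\le\Gamma^2\le n$ and $\eta\sqrt n\ge1$.

Suppose that $\min\{m,n-m\}>2j$. Given a centered pair, number the variables so that the ratios $\varrho_i=x_i/s_i$ are nonincreasing. Let $B^0$ be the first $m-2j$ indices and $N^0$ the last $n-m-2j$. Call the pair *crowded* if

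$$\varrho_{m-2j}\le\Gamma^4\varrho_{m+2j+1}.$$

**Lemma 8** *Let $A$ be $\delta$-regular, with the parameters (6). From a crowded $\bar\nu$-centered pair, a $\bar\nu/(1+\eta)$-centered pair can be computed in $O(\Lambda^6\delta^{-3}\log^2n)$ iterations.*

**Proof.** *Scaling.* Multiply $x$ and $s$ by two positive scalars so that the target parameter $\bar\nu/(1+\eta)$ becomes $1$ and $\varrho_{m-2j}\varrho_{m+2j+1}=1$. Then $\varrho_i\le\Gamma^2$ outside $B^0$, and $\varrho_i\ge\Gamma^{-2}$ outside $N^0$.

Next replace $(x_i,s_i)$ by $(x_i/D_i,\,D_is_i)$, choosing $D_i>0$ so as to truncate $\varrho_i$ to the interval $[n^{-4},n^4]$. We have $D_i>1$ only in $B^0$, and $D_i<1$ only in $N^0$. Call the scaled pair $(x^0,s^0)$. Let $\Pi$ be the projection onto the scaled null space $\tilde U=\mathrm{diag}(D)^{-1}U$.

*The target.* Let $(x^*,s^*)$ be the point of the scaled central path with $x^*s^*=1$. Put $u=x^*/x^0$, $v=s^*/s^0$ and $w=x^0s^0$, so that $1/2\le w\le2$ and $wuv=1$. The identity $(x^*-x^0)^T(s^*-s^0)=0$ gives

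$$\sum_iw_i(\sqrt{u_i}-\sqrt{v_i})^2=\sum_i(\sqrt{w_i}-1)^2\le3n\eta^2 .$$

If $u_i\ge4$, then $v_i\le u_i/8$, and the $i$th term on the left is at least $u_i/5$. Hence $\sum_{u_i\ge4}u_i\le15n\eta^2$, and likewise for $v$. In particular $u,v\le n$.

Moreover, $x_i^0\le2\Gamma$ outside $B^0$, and $s_i^0\le2\Gamma$ outside $N^0$. It follows that $z^*=x^*-s^*$ lies in the convex set $\mathcal K$ defined by

$$\|z\|_\infty\le2n^3,\qquad z_i\ge0\ \text{ if }D_i>1,\qquad z_i\le0\ \text{ if }D_i<1,$$

$$\sum_{i\notin B^0}(z_i-8\Gamma)_+\le30\Gamma n\eta^2,\qquad\sum_{i\notin N^0}(-z_i-8\Gamma)_+\le30\Gamma n\eta^2 .$$

The projection $P_{\mathcal K}$ preserves signs. It therefore splits into two thresholding problems, each solved by sorting.

*The map.* Put $\psi(z)=\sqrt{z^2+4}$, $\ x(z)=(\psi(z)+z)/2$ and $s(z)=(\psi(z)-z)/2$, so that $x(z)s(z)=1$. Define

$$Tz=x^0-s^0+(2\Pi-I)\big(\psi(P_{\mathcal K}z)-x^0-s^0\big).$$

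Then $Tz^*=z^*$. Since $2\Pi-I$ is orthogonal and $\mathcal K$ lies in the box above, $T$ is $(1-n^{-7})$-Lipschitz. Set

$$\lambda=\delta/\Lambda,\qquad\gamma=\lambda^2/(700\Gamma^2),\qquad r=\lceil24\Lambda\rceil .$$

We claim that $T$ has no $r$ orthonormal $\gamma$-slow vectors.

*Slow vectors.* Suppose that it has. Project onto $\mathcal K$ the $2r$ points that define these vectors. Let $S$ consist of $B^0$ and all indices at which some projected point exceeds $9\Gamma$. Let $S'$ consist of $N^0$ and all indices at which some projected point is below $-9\Gamma$. Each point adds at most $30n\eta^2$ indices to either set, and $60rn\eta^2\le j$. Thus

$$|S|\le m-j,\qquad|S'|\le n-m-j .$$

At the projected points, $x_i\le10\Gamma$ off $S$ and $s_i\le10\Gamma$ off $S'$. The sign conditions in $\mathcal K$ show that $D\ge1$ on $S$ and $D\le1$ off $S$. For $S'$ these two inequalities are reversed.

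Take one of the slow vectors $d$, defined by $z$ and $z'$. Let $\Delta y$ and $\Delta T$ be the differences of $P_{\mathcal K}$ and $T$ between these two points. Let $\Delta x$ and $\Delta s$ be the differences of $x(\cdot)$ and $s(\cdot)$ between their projections. All four are divided by $\|z-z'\|$. Then

$$\Delta y=\Delta x-\Delta s,\qquad(2\Pi-I)\Delta T=\Delta x+\Delta s,\qquad1\ge\|\Delta y\|\ge\|\Delta T\|\ge1-\gamma .$$

Slowness gives $\|\Delta T-d\|^2\le2\gamma$. Firm nonexpansiveness of $P_{\mathcal K}$ gives $\|\Delta y-d\|^2\le1-\|\Delta y\|^2\le2\gamma$. Hence $\Delta x$ is within $\sqrt{2\gamma}$ of $\Pi d$, and $-\Delta s$ is within $\sqrt{2\gamma}$ of $(I-\Pi)d$. Furthermore, with $x,s$ and $x',s'$ the values at the two projections,

$$\sum_i\frac{\Delta x_i^2}{x_ix_i'}=\sum_i\frac{\Delta s_i^2}{s_is_i'}=-\Delta x^T\Delta s=\frac{\|\Delta y\|^2-\|\Delta T\|^2}4\le\frac\gamma2 .$$

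Combining these estimates, we obtain

$$\mathcal Q(d):=\|(\Pi d)_{S^c}\|^2+\|((I-\Pi)d)_{S'^c}\|^2\le162\,\Gamma^2\gamma<\lambda^2/4. \tag{7}$$

*Use of regularity.* The quadratic form $\mathcal Q$ is block diagonal on $\tilde U\oplus\tilde U^\perp$. Consider a subspace of $\tilde U$ on which $\mathcal Q(\tilde u)\le\lambda^2\|\tilde u\|^2/2$. On it, $\|\tilde u_{S^c}\|\le\lambda\|\tilde u_S\|$. By the inequalities for $D$, the vector $\hat u=D\tilde u\in U$ also satisfies $\|\hat u_{S^c}\|\le\lambda\|\hat u_S\|$. This remains true when $S$ is enlarged to $m-j$ indices. Then

$$\|A_S\hat u_S\|=\|A_{S^c}\hat u_{S^c}\|\le\lambda\|A\|\,\|\hat u_S\| ,$$

so regularity bounds the dimension of the subspace by $6\Lambda$.

For such a subspace of $\tilde U^\perp$, undo the scaling and write its vectors as $A^Ty$. After enlarging $S'$ to $n-m-j$ indices, we get $\|A_{S'^c}^Ty\|\le\lambda\|A\|\,\|y\|$. The matrix $A_{S'^c}$ has $m+j$ columns, so the dimension is again at most $6\Lambda$.

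Thus at most $12\Lambda\le r/2$ eigenvalues of $\mathcal Q$ are at most $\lambda^2/2$. By Ky Fan's principle, the sum of $\mathcal Q$ over any $r$ orthonormal vectors is at least $r\lambda^2/4$. This contradicts (7) and proves the claim.

*Conclusion.* Lemma 7, with $\varepsilon=n^{-7}$, finds a point $z$ within $n^{-7}$ of $z^*$. It uses $O(r\gamma^{-1}\log^2n)=O(\Lambda^6\delta^{-3}\log^2n)$ iterations. Project $x(z)$ onto $x^0+\tilde U$ and $s(z)$ onto $s^0+\tilde U^\perp$. The results are within $n^{-7}$ of $x^*$ and $s^*$, whose entries lie in $[1/(2n^3),2n^3]$. They therefore form a $1$-centered pair, and we undo the scalings. □

## 5 The combined algorithm

**Algorithm 2** *Given $\delta$ and a centered pair, use the predictor-corrector algorithm of [10] if $\delta<n^{-1/6}$, after recentering. Otherwise take the parameters (6), and while $x^Ts>2^{-t}$ do the following.*

- *If $\min\{m,n-m\}>2j$ and the pair is crowded, take the long step of Lemma 8.*
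- *Otherwise, run Algorithm 1.*

**Lemma 9** *If $A$ is $\delta$-regular, then $k_{\max}\le Cj$ in every call that Algorithm 2 makes to Algorithm 1.*

**Proof.** If $\min\{m,n-m\}\le2j$, then $k\le2\kappa\le4j$. So assume that $\min\{m,n-m\}>2j$ and the pair is not crowded.

Let $d\ge j$. Deleting $d$ columns lowers the number of singular values below a given level by at most $d$. By regularity, every $m\times m$ submatrix therefore has at most $d+6n/d\le7d$ singular values that are at most $\delta d\|A\|/n$. (For $d\ge m$ this is trivial.)

In particular, the first $m$ columns have rank at least $m-7j$. So some basis $B$ contains all but $7j$ of them, and then $|B\setminus B^0|\le9j$ and $|N\setminus N^0|\le9j$.

The same count shows that the $(7d+1)$st largest singular value of $M=A_B^{-1}A_N$ is at most $n/(\delta d)$. Hence $M=M_0+M_1$, where

$$\mathrm{rank}\,M_0\le7j,\qquad\|M_1\|_F^2\le7\sum_{d\ge j}\frac{n^2}{\delta^2d^2}\le\frac{14j\Lambda^2}{\delta^2}.$$

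For $i\in B^0$ and $l\in N^0$, we have $\bar x_i\bar s_l\ge\frac34\bar\nu\sqrt{\varrho_i/\varrho_l}\ge\bar\nu\Gamma^2/2$. Deleting the other rows and columns of $\bar Z$, we find

$$\mathrm{er}(\Lambda^2\bar Z)\le18j+7j+\frac{4\Lambda^4}{\Gamma^4}\cdot\frac{14j\Lambda^2}{\delta^2}=81j .$$

Lemma 6 now gives the result. □

**Theorem 2** *If $A$ is $\delta$-regular, then for all $b$, $c$ and every centered starting pair, Algorithm 2 attains precision $t$ in $O(n^{7/15}\delta^{-1/5}t\log^6n)$ iterations.*

**Proof.** If $\delta<n^{-1/6}$, the bound exceeds that of [10]. Otherwise there are $O(t)$ calls to Algorithm 1, each taking $O(\sqrt j\log^6n)$ iterations by Lemmas 4 and 9. There are also $O(t/\eta)=O(\Lambda t)$ long steps, each taking $O(\Lambda^6\delta^{-3}\log^2n)$ iterations by Lemma 8. By (6), both $\sqrt j$ and $\Lambda^7\delta^{-3}$ are $O(n^{7/15}\delta^{-1/5})$. □

## 6 Perturbed matrices are regular

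Regularity concerns exponentially many submatrices, so we need a very small failure probability for each. Estimates of this strength for centered Gaussian matrices go back to Szarek [14]. We give a direct proof for an arbitrary mean, using the auxiliary Gaussian device of Sankar, Spielman and Teng [12].

**Lemma 10** *Let $Y$ be a $p\times q$ matrix, with $p\ge q$, whose entries are independent and normal with arbitrary means and variance $\varsigma^2$. Put $d=p-q+1$, and let $\lambda$ be the $r$th smallest singular value of $Y$. For an absolute constant $c_3>0$,*

$$\Pr\big(\lambda\le c_3\varsigma d/\sqrt p\big)\le\exp(-dr).$$

**Proof.** Let $V$ be an independent $q\times r$ standard Gaussian matrix, and put

$$\Theta=\det\big(V^T(Y^TY)^{-1}V\big)^{d/4}.$$

First condition on $V$. Rotate $R^q$ so that the range of $V$ is spanned by the first $r$ coordinate vectors; this changes only the mean of $Y$. The determinant then equals $\det(V^TV)\prod_{i\le r}\ell_i^{-2}$, where $\ell_i$ is the distance from column $i$ of $Y$ to the span of the later columns.

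Given those later columns, $\ell_i$ is the norm of a shifted Gaussian vector in dimension at least $d$. Bounding the density gives $\Pr(\ell_i\le z\varsigma\sqrt d)\le(Cz)^d$ for $z>0$. So the conditional mean of $\ell_i^{-d/2}$ is at most $(C/(\varsigma\sqrt d))^{d/2}$. Also $\det(V^TV)$ is a product of $r$ independent chi-square variables, each with at most $q$ degrees of freedom. Hence

$$\mathrm E\,\Theta\le\big(C\sqrt p/(\varsigma\sqrt d)\big)^{dr/2}.$$

Now condition on $Y$ instead. The matrix $(Y^TY)^{-1}$ dominates $\lambda^{-2}$ times a projection of rank $r$. Thus $\Theta\ge\lambda^{-dr/2}|\det V'|^{d/2}$, where $V'$ is an $r\times r$ standard Gaussian matrix. Its absolute determinant is a product of $r$ independent chi variables, each with at least one degree of freedom. Hence

$$\mathrm E\,\Theta\ge(\sqrt d/C)^{dr/2}\;\mathrm E\,\lambda^{-dr/2}.$$

Comparing the two bounds gives $\mathrm E\,\lambda^{-dr/2}\le(C\sqrt p/(\varsigma d))^{dr/2}$. Markov's inequality finishes the proof. □

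**Theorem 3** *Let $\|\bar A\|\le1$, $\ 0<\delta\le1$ and $A=\bar A+\delta n^{-1/2}\Xi$, where $\Xi$ has independent standard normal entries. With probability at least $1-2\exp(-n/2)$, the matrix $A$ is $c_4\delta$-regular, for an absolute constant $c_4>0$. On this event, Algorithm 2 with parameter $c_4\delta$ attains precision $t$ in*

$$O(n^{7/15}\delta^{-1/5}\,t\log^6n)$$

*iterations, simultaneously for all $b$, $c$, $t\geq1$ and centered starting pairs.*

**Proof.** Almost surely $A$ has rank $m$. The standard bound on the norm of a Gaussian matrix gives $\|A\|\le4$, except with probability $\exp(-n/2)$.

Take a submatrix with $m\pm d$ columns, where $d\ge1$. Apply Lemma 10 to it or its transpose, with $r=\lfloor2n/d\rfloor+1$; if there are fewer than $r$ singular values, there is nothing to prove. Except with probability $\exp(-2n)$, at most $2n/d$ of its singular values are at most $c_3\delta d/n$.

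There are at most $2^n$ such submatrices, and $2^n\exp(-2n)\le\exp(-n/2)$. So we may take $c_4=\min\{1,c_3/4\}$ and apply Theorem 2. □

The usual construction of a centered starting pair [11] borders $A$ with one row and two columns, and the bound survives this. Scale the new row and variables so that the norm at most doubles. Passing from a submatrix of the bordered matrix to its part in $A$ changes $d$ by at most one, and lowers the count of small singular values by at most two. The proof above gave the count $2n/d$ for every $d\ge1$, and $2n/(d-1)+2\le6(n+2)/d$ for $2\le d\le n+2$. So, on the same event, every such bordered matrix of full row rank is $(c_4\delta/4)$-regular.

## 7 Concluding remarks

Taking $\bar A=0$ and $\delta=1$ in Theorem 3 makes the null space of $A$ uniformly distributed, as in Section 6 of [10]. Here the subspace is drawn only once. A single deterministic property of it then serves for every scaling that any run can meet. In this setting the exponent $1/2$ in Theorem 1 of [10] falls to $7/15$.

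The improvement has limits. It concerns a new algorithm, and not the unmodified method of [10]. It does not reach the exponent $1/4$ anticipated there, and we do not claim that $7/15$ is best possible. Finally, when $\kappa$ is of order $n$ and $A$ is not $\delta$-regular for any $\delta$ above $n^{-1/6}$, our results give nothing better than $O(n^{1/2}t)$.
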